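# Higher order Raviart–Thomas elements for one-dimensional elliptic optimal control problems with BV functions: an order barrier and its removal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the variational discretization of an elliptic two-point control problem with the BV-seminorm as control cost, using Raviart–Thomas elements of arbitrary degree $k$ for the state equation. We assume smooth data and the usual nondegeneracy condition on the adjoint state, which leaves finitely many possible jump points for the optimal control. On arbitrary meshes the controls then converge in $L^1$ with order $\min\{k+1,4\}$. The order 4 is a barrier: if the optimal control jumps at an irrational point, no degree $k\ge4$ improves it on uniform meshes. If instead $k\to\infty$ on a fixed mesh whose nodes avoid the possible jump points, the error for a nonconstant optimal control is exactly of order $k^{-5}$. Both limits come from the interaction of a jump with itself. We compensate for this interaction by a local convex modification of the cost functional. For every $l\ge2$, the modified scheme with elements of degree $2l$ has order $l+3$, on meshes that need not be fitted to the jumps.

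## 1 Problem formulation

This paper concerns the problem

$$\min_{u\in BV(\Omega)} J(u):=\tfrac12\|y-y_d\|_{L^2}^2+\alpha\|u'\|_{\mathcal M},\tag{$P$}$$

where $\Omega=(0,1)$ and the state $y$ solves

$$Ay:=-(ay')'+dy=u\quad\text{in }\Omega,\qquad y(0)=y(1)=0.\tag{1}$$

Unless stated otherwise, $\alpha>0$ and $a,d,y_d\in C^\infty([0,1])$, with $a>0$ and $d\ge0$.

Our starting point is the work of Herberg and Hinze [8]. They discretize the mixed form of (1) with lowest order Raviart–Thomas elements and, following [9], leave the control undiscretized. They obtain the order $h$ for the control in $L^1$, and they emphasize that the scheme for the state equation dictates the structure of the discrete control.

We ask how far the scheme dictates the accuracy of the control. What is gained by elements of higher degree? The optimal control $\bar u$ is typically a step function, and variational discretization does not tie its jumps to the nodes. So no approximation error of the control prevents an arbitrarily high order.

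Under the nondegeneracy condition of [7], stated as Assumption 2 below, we prove the following for all discrete optimal controls $\bar u_h$.

- For fixed $k\ge0$ and arbitrary meshes of small width $h$, we have $\|\bar u-\bar u_h\|_{L^1}\le Ch^{\min\{k+1,4\}}$ (Theorem 10).
- For every $k\ge4$ the order 4 is exact on uniform meshes, provided $\bar u$ jumps at a point that is not a fraction with denominator at most $2k$ (Corollary 14).
- On a fixed mesh whose nodes avoid the possible jump points, $ck^{-5}\le\|\bar u-\bar u_h\|_{L^1}\le Ck^{-5}$ for large $k$, provided $\bar u$ is not constant (Theorem 16).
- For $l\ge2$ and $k\ge2l$, a convex modification of the discrete cost functional, which uses no information on $\bar u$, gives the order $h^{l+3}$ (Theorem 18).

We now turn to related work. The best rate for $(P)$ known to us is $h^2$. It was proved by Hafemeyer, Mannel, Neitzel and Vexler [7] for variational discretization with continuous piecewise linear states, for less regular data than ours. BV-controls for parabolic and wave equations are discretized in [4, 6]. The growth estimate in Lemma 4 is of a type familiar from sparse optimization, see [3, 13]. The lifting in Lemma 6 is a form of the iterated Galerkin solution [11]. The extra order in Theorem 16 rests on a cancellation of the kind known for Legendre series of piecewise smooth functions [1, 14]. The mechanism behind the barrier resembles the self-force in particle-in-cell methods [2], and our correction has the form of a squared mixed norm as in [10]. We know of no earlier rates above two for $(P)$, nor of lower bounds for higher order schemes.

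The paper is organized as follows. Section 2 recalls the optimality system and proves a stability result. Section 3 introduces the discretization and derives upper and lower error bounds, first for fixed degree and then for a fixed mesh. Section 4 presents the corrected scheme and two explicit examples.

## 2 Continuous optimality system

Let $S$ be the self-adjoint solution operator of (1), and let $(\cdot,\cdot)$ be the inner product of $L^2(\Omega)$. We write $H_x:=1_{(x,1)}$, so that $H_0=1$. From [7, Theorems 2.2 and 2.3] we have

**Theorem 1.** *Problem $(P)$ has a unique solution. A control $\bar u$ is this solution if and only if $\bar y:=S\bar u$, $\bar p:=S(\bar y-y_d)$ and $\bar\Phi(x):=\int_0^x\bar p$ satisfy*

$$\bar\Phi(1)=0,\qquad|\bar\Phi|\le\alpha,\qquad\int_\Omega\bar\Phi\,d\bar u'=\alpha\|\bar u'\|_{\mathcal M}.\tag{2}$$

The following assumption is in force from now on.

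**Assumption 2.** *The set $X:=\{x:|\bar\Phi(x)|=\alpha\}=\{\hat x_1,\dots,\hat x_m\}$ is finite and nonempty, and $\bar p'(\hat x_i)\neq0$ for $i=1,\dots,m$.*

This is the structural assumption of [7]. For nonconstant $\bar u$ it follows from [8, Assumption 17]. With $\hat x_0:=0$, (2) gives

$$\bar u=\sum_{i=0}^mc_iH_{\hat x_i}.$$

Some of the $c_i$ may vanish, so we call $X$ the set of possible jump points.

**Remark 3.** For every $\hat x\in\Omega$ there is a smooth $y_d$ such that $\bar u=H_{\hat x}$ and Assumption 2 holds. To see this, choose $\Phi_0\in C_c^\infty(\Omega)$ with $0\le\Phi_0\le\alpha$, with $\Phi_0=\alpha$ exactly at $\hat x$, and with $\Phi_0''(\hat x)<0$. Approximate $S^2H_{\hat x}-\Phi_0'$ in $C^1$ by a polynomial $q$ that has the same values at $0,\hat x,1$ and the same integrals over $(0,\hat x)$ and $(\hat x,1)$. Set $y_d:=Aq$. The adjoint state of $H_{\hat x}$ is then $S^2H_{\hat x}-q$. If the approximation is close enough, (2) and Assumption 2 hold. For $a=1$, $d=0$ this $y_d$ is a polynomial.

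Let $\varrho(x):=\operatorname{dist}(x,X)$ and define

$$B(u):=\alpha\|u'\|_{\mathcal M}+(\bar p,u)=\alpha\|u'\|_{\mathcal M}-\int_\Omega\bar\Phi\,du',\qquad E(u)^2:=\|S(u-\bar u)\|_{L^2}^2+B(u).$$

By (2), $B\ge0$ and $B(\bar u)=0$. We measure a perturbation $e\in L^\infty(\Omega)$ of the adjoint state by two numbers $\varepsilon,\theta\ge0$ such that

$$|e|\le\varepsilon+\theta\varrho\quad\text{a.e.},\qquad|(e,H_{\hat x_i})|\le\varepsilon\quad(i=0,\dots,m).\tag{3}$$

**Lemma 4.** *For each $M$ there is $C$ such that, for all $u\in BV(\Omega)$ with $\|u'\|_{\mathcal M}\le M$ and all $e$ satisfying (3),*

$$\|u-\bar u\|_{L^1}\le CE(u),\qquad|(e,u-\bar u)|\le C\big(\varepsilon E(u)+\theta E(u)^2\big).$$

*Proof.* Assumption 2 gives $\alpha-|\bar\Phi|\ge\kappa\varrho^2$ for some $\kappa>0$. Hence $\kappa\int\varrho^2\,d|u'|\le B(u)$. Let $\pi(x)$ be a point of $X$ nearest to $x$. From $u=u(0+)+\int H_x\,du'(x)$ we obtain

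$$u=\sum_{i=0}^mb_iH_{\hat x_i}+w,\qquad w:=\int_\Omega(H_x-H_{\pi(x)})\,du'(x),$$

with suitable $b_i\in\mathbb R$. The function $|H_x-H_{\pi(x)}|$ is the indicator of an interval of length $\varrho(x)$ on which $\varrho\le\varrho(x)$. Therefore

$$\|w\|_{L^1}\le\int\varrho\,d|u'|\le\Big(M\int\varrho^2\,d|u'|\Big)^{1/2}\le CE(u),\qquad\int\varrho|w|\,dx\le\int\varrho^2\,d|u'|\le CE(u)^2.$$

The functions $SH_{\hat x_i}$ are linearly independent, so

$$|b-c|\le C\|S(u-\bar u-w)\|_{L^2}\le CE(u).$$

Both claims now follow from $u-\bar u=\sum_i(b_i-c_i)H_{\hat x_i}+w$. ∎

The next result covers all schemes in this paper.

**Theorem 5.** *There are $\theta_0,C>0$, depending only on the data, with the following property. Let $\theta\le\theta_0$, and let $T:L^1\to L^2$ be linear with $\|(T-S)f\|_{L^2}\le\theta\|f\|_{L^1}$. Let $R:BV(\Omega)\to[0,\infty)$ and $r\in L^\infty$ satisfy $R(0)=0$ and $R(u)\ge R(\bar u)+(r,u-\bar u)$ for all $u$. Suppose that*

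$$e:=\bar p-T^*(T\bar u-y_d)-r$$

*satisfies (3). Then every minimizer $\tilde u$ of $\frac12\|Tu-y_d\|_{L^2}^2+\alpha\|u'\|_{\mathcal M}+R(u)$ satisfies $\|\tilde u-\bar u\|_{L^1}\le C\varepsilon$.*

*Proof.* Comparison with $u=0$ gives $\|\tilde u'\|_{\mathcal M}\le\|y_d\|_{L^2}^2/(2\alpha)$. With $v:=\tilde u-\bar u$, comparison with $\bar u$ gives

$$0\ge\tfrac12\|Tv\|_{L^2}^2+(\bar p-e,v)+\alpha\|\tilde u'\|_{\mathcal M}-\alpha\|\bar u'\|_{\mathcal M}=\tfrac12\|Tv\|_{L^2}^2+B(\tilde u)-(e,v).$$

By Lemma 4,

$$E(\tilde u)^2\le4(e,v)+2\theta^2\|v\|_{L^1}^2\le C\varepsilon E(\tilde u)+C(\theta+\theta^2)E(\tilde u)^2.$$

For small $\theta$ this yields $E(\tilde u)\le C\varepsilon$, and Lemma 4 gives the claim. ∎

One may always take $\varepsilon=\|e\|_{L^\infty}$. The finer condition (3) is needed in Section 3.2.

## 3 Variational discretization

Let $0=x_0<\dots<x_N=1$ be any partition. We denote its open cells by $I$, their lengths by $h_I$, and set $h:=\max h_I$. Let $\mathbb P_k$ be the space of cellwise polynomials of degree at most $k$, and let $\mathbb P_{k+1}^c:=\mathbb P_{k+1}\cap C([0,1])$. Let $P=P_k$ be the $L^2$-projection onto $\mathbb P_k$, and $Q=Q_k:=\mathrm{Id}-P_k$.

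For $f\in L^1(\Omega)$, the Raviart–Thomas method of degree $k$ seeks $(z_h,y_h)\in\mathbb P^c_{k+1}\times\mathbb P_k$ with

$$(z_h/a,v)+(y_h,v')=0,\qquad(-z_h'+dy_h,w)=(f,w)\qquad\forall(v,w)\in\mathbb P^c_{k+1}\times\mathbb P_k.\tag{4}$$

We write $S_hf:=y_h$ and call $Y(x):=\int_0^xz_h/a$ the *lift* of $y_h$. The discrete problem is

$$\min_{u\in BV(\Omega)}\tfrac12\|S_hu-y_d\|_{L^2}^2+\alpha\|u'\|_{\mathcal M}.\tag{$P_{\rm vd}$}$$

For $k=0$ this is the problem studied in [8].

On a cell, or on the reference cell $(-1,1)$, let $D^{-1}$ denote integration from the left endpoint. The orthonormal Legendre polynomials $L_n$ on $(-1,1)$ satisfy

$$D^{-1}L_n=\beta_{n+1}L_{n+1}-\beta_nL_{n-1},\qquad\beta_n:=(4n^2-1)^{-1/2},\quad n\ge1.\tag{5}$$

They also satisfy $|L_n|\le(n+\frac12)^{1/2}$ and, by an inequality of Stieltjes, $|D^{-1}L_n|\le C/n$, see [12, §7.33].

**Lemma 6.** *Problem (4) is uniquely solvable, $S_h$ is self-adjoint, and*

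$$y_h=PY,\qquad-(aY')'+P(dy_h)=Pf,\qquad Y(0)=Y(1)=0,\tag{6}$$

$$Sf-S_hf=S\big[Q(f-dy_h)-d\,QY\big]+QY.\tag{7}$$

*With $\gamma:=(h/(k+1))^{1/2}$ and $C$ independent of $k$ and of the partition,*

$$\|Y'\|_{L^2}+\|S_hf\|_{L^\infty}\le C\|f\|_{L^1},\qquad\|Sf-S_hf\|_{L^\infty}\le C\gamma\|f\|_{L^1}.\tag{8}$$

*Proof.* Taking $v=1$ in (4) gives $Y(1)=0$. Integration by parts then gives $(y_h-Y,v')=0$, and $v'$ ranges over $\mathbb P_k$. Together with the second equation in (4), this proves (6).

For two right-hand sides we obtain $(f,\tilde y_h)=(aY',\tilde Y')+(dy_h,\tilde y_h)$. This yields uniqueness, hence existence, and also symmetry. By (6), $A(Sf-Y)=Q(f-dy_h)-d\,QY$, which is (7).

On the reference cell, $QD^{-1}L_n$ equals $0$ for $n<k$, equals $\beta_{n+1}L_{n+1}$ for $n=k,k+1$, and equals $D^{-1}L_n$ for $n\ge k+2$. Thus $\sum_n\|QD^{-1}L_n\|_{L^\infty}^2\le C/(k+1)$. Expanding $v'$ in Legendre polynomials and scaling, we get

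$$\|Qv\|_{L^\infty}\le C\gamma\|v'\|_{L^2}\qquad\text{for }v\in H^1(\Omega).$$

In particular $(aY',Y')\le(f,PY)\le C\|f\|_{L^1}\|Y'\|_{L^2}$, which gives the first bound in (8). The second follows from (7), because $(SQw)(x)=(w,QS\delta_x)$ and $S\delta_x$ is bounded in $H^1$ uniformly in $x$. ∎

**Theorem 7.** *Problem $(P_{\rm vd})$ has a solution. For each solution $\bar u_h$, the functions $\bar p_h:=S_h(S_h\bar u_h-y_d)$ and $\bar\Phi_h(x):=\int_0^x\bar p_h$ satisfy $\bar\Phi_h(1)=0$ and $|\bar\Phi_h|\le\alpha$, and $|\bar\Phi_h|=\alpha$ on $\operatorname{supp}\bar u_h'$.*

*Proof.* We argue as in [7, 8]. The energy identity above shows $(S_h1,1)>0$. Hence sublevel sets are bounded in $BV(\Omega)$ and the direct method applies. A solution satisfies

$$-(\bar p_h,u-\bar u_h)\le\alpha(\|u'\|_{\mathcal M}-\|\bar u_h'\|_{\mathcal M})\qquad\forall u\in BV(\Omega).$$

The choices $u=\bar u_h\pm1$, $u=\bar u_h\pm H_x$, $u=0$ and $u=2\bar u_h$ give the analogue of (2), and hence the claim. ∎

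In the rest of this section,

$$y_h:=S_h\bar u,\qquad p_h:=S_h(y_h-y_d),\qquad e:=\bar p-p_h.$$

Thus $y_h$ and $p_h$ belong to the exact control. Let $Y$ and $W$ be their lifts. By (7),

$$e=S\big[\bar y-y_h-Q(y_d+dp_h)-d\,QW\big]+QW.\tag{9}$$

Let $\mu$ be a function in $L^2$, or a Dirac measure at a point that is not a node. Put $g:=S\mu$ and $s:=Sg$. Applying (7) to $\bar y-y_h$ as well gives

$$\langle e,\mu\rangle=(Q\bar u,s)+(QY,g)+\langle QW,\mu\rangle-e_0(\mu),\tag{10}$$

where

$$e_0(\mu):=(Q(dy_h),s)+(QY,ds)+(Q(y_d+dp_h),g)+(QW,dg).$$

In each inner product we may apply $Q$ to the second factor too.

Theorem 5 bounds the control error by $e$. The next lemma provides a converse.

**Lemma 8.** *Let $c_i\ne0$ for some $i\ge1$, and let $\eta:=\|\bar u-\bar u_h\|_{L^1}$ and $\|e\|_{L^\infty}$ be sufficiently small. Then there is $\xi\in\operatorname{supp}\bar u_h'$ with*

$$|\xi-\hat x_i|+|(e,H_{\hat x_i})|\le C\eta.$$

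*If $\xi$ is not a node, then also $|e(\xi)|\le C\eta$. The constants depend only on the data.*

*Proof.* If $\bar u_h$ is constant on $(\hat x_i-\tau,\hat x_i+\tau)$ with $\tau$ small, then $\eta\ge|c_i|\tau$. So there is $\xi\in\operatorname{supp}\bar u_h'$ with $|\xi-\hat x_i|\le\eta/|c_i|$. By (8),

$$\|\bar p-\bar p_h-e\|_{L^\infty}=\|S_h^2(\bar u-\bar u_h)\|_{L^\infty}\le C\eta.$$

The numbers $\bar\Phi_h(\xi)$ and $\bar\Phi(\hat x_i)$ belong to $\{\pm\alpha\}$ and differ by at most $\|e\|_{L^\infty}+C\eta$, so they coincide. Hence $(\bar p_h,H_\xi)=(\bar p,H_{\hat x_i})$, which gives $|(e,H_{\hat x_i})|\le C\eta$.

If $\xi$ is not a node, then $\bar p_h(\xi)=0$, since $\bar\Phi_h$ has an extremum at $\xi$. As $\bar p(\hat x_i)=0$, we conclude $|e(\xi)|\le|\bar p(\xi)|+C\eta\le C\eta$. ∎

### 3.1 Error estimates for fixed degree

Here constants may depend on $k$, but not on the partition. Let $\|\cdot\|_{n,I}$ and $|\cdot|_{n,I}$ be the norm and the seminorm of $W^{n,\infty}(I)$. We use the standard estimates

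$$|Pv|_{n,I}\le C|v|_{n,I},\qquad|Pv|_{n,I}\le Ch_I^{-1-n}\|v\|_{L^1(I)},\qquad\|Qv\|_{0,I}\le Ch_I^n|v|_{n,I},$$

the last one for $n\le k+1$. We put

$$\delta_I:=\sum_{\hat x_i\in I}\operatorname{dist}(\hat x_i,\partial I),\qquad\delta:=\max_I\delta_I\le mh.$$

**Lemma 9.** *For every $f\in L^1$ and $n\ge0$, the lift $Y_f$ of $S_hf$ and the function $Sf$ satisfy*

$$\|Y_f\|_{n+2,I}\le C(\|Pf\|_{n,I}+\|f\|_{L^1}),\qquad\|Sf\|_{n+2,I}\le C(\|f\|_{n,I}+\|f\|_{L^1}).\tag{11}$$

*Moreover,*

$$\|Q\bar u\|_{L^1(I)}\le C\delta_I,\qquad\|Y\|_{n,I}\le C(1+\delta_Ih_I^{1-n}),\qquad\|W\|_{n,I}\le C(1+\delta_Ih_I^{3-n}).\tag{12}$$

*Proof.* By (6), (8) and the $L^1$-stability of $P$, the function $aY_f'$ is bounded in $W^{1,1}(\Omega)$ by $C\|f\|_{L^1}$. Hence $\|Y_f\|_{1,I}\le C\|f\|_{L^1}$. Solving (6) for $Y_f''$ gives

$$\|Y_f\|_{n+2,I}\le C(\|Y_f\|_{n+1,I}+\|Pf\|_{n,I}),$$

and induction proves the first bound in (11). The second follows in the same way from (1).

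On $I$, the control $\bar u$ differs from a bounded constant by a function with $L^1(I)$-norm at most $C\delta_I$. This gives the bound for $Q\bar u$ and also $\|P\bar u\|_{n,I}\le C(1+\delta_Ih_I^{-1-n})$. Now apply (11) with $f=\bar u$, and then with $f=PY-y_d$. ∎

**Theorem 10.** *Let Assumption 2 hold and let $k\ge0$. For all partitions with sufficiently small $h$, every solution of $(P_{\rm vd})$ satisfies*

$$\|\bar u-\bar u_h\|_{L^1}\le C(h^{k+1}+h^3\delta)\le Ch^{\min\{k+1,4\}}.$$

*Proof.* From (12) with $n=k+1$ we obtain

$$\begin{aligned}\|QY\|_{0,I}+\|Q(dy_h)\|_{0,I}&\le C(h^{k+1}+\delta_Ih_I),\\ \|QW\|_{0,I}+\|Q(y_d+dp_h)\|_{0,I}&\le C(h^{k+1}+\delta_Ih_I^3).\end{aligned}\tag{13}$$

Let $x\in I$, and use (10) with the Dirac measure at $x$. We write $g_x$ and $s_x$ for the corresponding functions $g$ and $s$. They are smooth on both sides of $x$, uniformly in $x$. So the cells other than $I$ contribute $O(h^{k+1})$ to (10).

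Since $g_x$ is bounded in $W^{1,\infty}$ and $s_x$ in $W^{3,\infty}$, we have

$$\|Qg_x\|_{0,I}\le Ch_I,\qquad\|Qs_x\|_{0,I}\le C(h_I^3+h^{k+1}),$$

and likewise for $dg_x$ and $ds_x$. With (13) this gives

$$e(x)=(Q\bar u,s_x)_{L^2(I)}+(QY,g_x)_{L^2(I)}+QW(x)+O(h^{k+1}+\delta_Ih_I^5).\tag{14}$$

By the same bounds and (12), each of the three explicit terms is $O(h^{k+1}+\delta_Ih_I^3)$. Theorem 5, with $T=S_h$, $R=0$, $r=0$, $\theta=C\gamma$ and $\varepsilon=\|e\|_{L^\infty}$, completes the proof. ∎

**Remark 11.** For $k=0$, (7) gives $\|e\|_{L^\infty}\le Ch$ directly. This bound and Theorem 5 need only $a\in W^{1,\infty}$ and $d,y_d\in L^\infty$, so we recover the order $h$ stated in [8].

The proof in [8] passes through its Lemma 18, according to which $\bar p_h$ has no zeros for small $h$. That lemma fails as stated. Take

$$a=1,\quad d=0,\quad\bar u=H_{1/2}-\tfrac12,\quad\bar p=\alpha\pi\sin2\pi x,\quad y_d=S\bar u+\bar p''.$$

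Then (2) and [8, Assumption 17] hold. On a uniform mesh the unique $\bar p_h$ is odd about $\frac12$, so it vanishes on the middle cell whenever $N$ is odd. Compare the doubling of spikes on grids in [5]. Theorem 5 needs no information of this kind.

We now identify the term of order four. On the reference cell, with $H_t=1_{(t,1)}$, define

$$F_k(t):=-\big(PD^{-2}PD^{-2}PH_t\big)(t),\qquad t\in[-1,1].$$

**Lemma 12.** *For $k\ge4$, $F_k$ is a polynomial of degree exactly $2k+1$, and $F_k(\pm1)=0$.*

*Proof.* We have

$$F_k(t)=-\sum_{n,j\le k}(H_t,L_n)\,(D^{-2}PD^{-2}L_n,L_j)\,L_j(t),$$

and $(H_t,L_n)$ has degree $n+1$ in $t$. Only $n=j=k$ contributes to $t^{2k+1}$. The function $D^{-2}L_k$ vanishes at $\pm1$ together with its derivative, so

$$(D^{-2}PD^{-2}L_k,L_k)=\|PD^{-2}L_k\|_{L^2}^2.$$

This is positive by (5). Finally, $H_1=0$ and $PD^{-2}PD^{-2}PH_{-1}=(\cdot+1)^4/24$, which gives the two zeros. ∎

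**Theorem 13.** *Let Assumption 2 hold, let $k\ge4$, and let $c_i\neq0$ for some $i\ge1$. Suppose that $\hat x_i$ lies in the cell $I$ and has the reference coordinate $t\in(-1,1)$. For sufficiently small $h$, every solution of $(P_{\rm vd})$ satisfies*

$$\|\bar u-\bar u_h\|_{L^1}\ge c\,h_I^4|F_k(t)|-Ch^5$$

*with constants $c,C>0$.*

*Proof.* For small $h$ the cell $I$ contains no other point of $X$. Write $H:=H_{\hat x_i}$ and $\hat a:=a(\hat x_i)$. On $I$ we have $Q\bar u=c_iQH$. By (12), $\|Y\|_{2,I}$ and $\|W\|_{4,I}$ are bounded.

In (6), the terms $a'Y'$ and $P(dy_h)$ have bounded derivatives on $I$. Hence, on $I$,

$$Y''=-\frac{c_i}{\hat a}PH+\text{const}+O(h_I).$$

Since $P$ is stable in $|\cdot|_{2,I}$ and reproduces quadratics, it follows that

$$y_h''=-\frac{c_i}{\hat a}(PD^{-2}PH)''+\text{const}+O(h_I).$$

Next we differentiate the equation $-(aW')'=y_h-Py_d-P(dp_h)$ twice. All terms other than $aW^{(4)}$ and $y_h''$ have bounded derivatives on $I$. Therefore

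$$W^{(4)}=-y_h''/\hat a+\text{const}+O(h_I).$$

Integrating these relations and using $k\ge4$, we obtain

$$QY=-\frac{c_i}{\hat a}QD^{-2}PH+O(h_I^3),\qquad QW=\frac{c_i}{\hat a^2}QD^{-2}PD^{-2}PH+O(h_I^5).$$

For $x\in I$, the derivative $g_x'$ jumps by $-1/a(x)$ at $x$, and $s_x'''$ jumps by $1/a(x)^2$. Thus, on $I$,

$$Qg_x=-\frac1{\hat a}Q(\cdot-x)_++O(h_I^2),\qquad Qs_x=\frac1{6\hat a^2}Q(\cdot-x)_+^3+O(h_I^4).$$

If $v$ is orthogonal to cubics on $I$, then

$$(v,(\cdot-x)_+)_{L^2(I)}=D^{-2}v(x),\qquad\tfrac16(v,(\cdot-x)_+^3)_{L^2(I)}=D^{-4}v(x).$$

Inserting all this into (14) gives $e=c_i\hat a^{-2}G+O(h^5)$ on $I$, where

$$G:=D^{-4}QH+D^{-2}QD^{-2}PH+QD^{-2}PD^{-2}PH=D^{-4}H-PD^{-2}PD^{-2}PH.$$

By scaling, $|G'|\le Ch_I^3$. Since $D^{-4}H(\hat x_i)=0$, we also have $G(\hat x_i)=(h_I/2)^4F_k(t)$.

Now take $\xi$ and $\eta$ from Lemma 8, which applies by Theorem 10 and its proof. If $\xi\in I$, then $|e(\xi)|\le C\eta$, and so $h_I^4|F_k(t)|\le C(\eta+h^5)$. If $\xi\notin I$, then $\operatorname{dist}(\hat x_i,\partial I)\le C\eta$, and $F_k(\pm1)=0$ gives $h_I^4|F_k(t)|\le Ch_I^3\eta$. ∎

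**Corollary 14.** *Let Assumption 2 hold and let $k\ge4$. Suppose that $\bar u$ jumps at a point that is not a fraction with denominator at most $2k$. Then, for any choice of discrete solutions on the uniform meshes with $N$ cells,*

$$0<\limsup_{N\to\infty}N^4\|\bar u-\bar u_h\|_{L^1}<\infty.$$

*Proof.* The reference coordinate of the jump point $\hat x_i$ is $t_N=2(N\hat x_i-\lfloor N\hat x_i\rfloor)-1$. This sequence has more than $2k$ accumulation points in $[-1,1)$. By Lemma 12, $F_k$ has at most $2k$ zeros in $[-1,1)$, one of which is $-1$. Apply Theorem 13 along a subsequence converging to a point where $F_k\neq0$. The upper bound is Theorem 10. ∎

### 3.2 Error estimates for a fixed mesh

We now fix the partition, which may consist of a single cell, and let $k\to\infty$. Constants may depend on the partition, but not on $k$. The fourth derivative of $\bar p$ jumps, so one expects only $k^{-4}$ for $\|e\|_{L^\infty}$. However, (3) asks for full accuracy only at the points of $X$, and there a cancellation occurs.

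For $f\in L^2(-1,1)$ put $\hat f_n:=(f,L_n)$ and $[f]_r:=\sup_n(1+n)^r|\hat f_n|$.

**Lemma 15.** *Let $r\ge0$ be an integer and $b\in C^\infty([-1,1])$.*

*(a) Let $r\ge1$ and $t=\cos\vartheta$ with $0<\vartheta<\pi$. Let $f$ be smooth on $[-1,t]$ and on $[t,1]$. Suppose that its derivatives of order below $r-1$ are continuous, and that $f^{(r-1)}$ jumps by $\sigma$ at $t$. Then, with $\omega_n(\vartheta):=(n+\frac12)\vartheta-\frac\pi4$,*

$$\hat f_n=\sigma\Big(\frac2{\pi\sin\vartheta}\Big)^{1/2}\Big(\frac{-\sin\vartheta}n\Big)^r\cos\Big(\omega_n(\vartheta)+\frac{r\pi}2\Big)+O(n^{-r-1}).$$

*(b) We have $[bf]_r\le C[f]_r$, and for $f\in H^1$ also $[f]_{r+1}\le C([f']_r+\|f\|_{L^2})$.*

*(c) If $f'=bq$ with a polynomial $q$ of degree at most $k+1$, where $k\ge1$, then $\sum_{n>k}|\hat f_n|\le Ck^{-r-1}[q]_r$.*

*Proof.* (a) Laplace's formula [12, Theorem 8.21.2] is the case $j=0$ of

$$D^{-j}L_n(t)=\Big(\frac2{\pi\sin\vartheta}\Big)^{1/2}\Big(\frac{\sin\vartheta}n\Big)^j\cos\Big(\omega_n(\vartheta)+\frac{j\pi}2\Big)+O(n^{-j-1}).$$

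The general case follows by induction from (5), as does $\|D^{-j}L_n\|_{L^2}\le Cn^{-j}$. We have $D^{-j}L_n(\pm1)=0$ for $1\le j\le n$. Integrating by parts $r+1$ times therefore gives $\hat f_n=(-1)^r\sigma D^{-r}L_n(t)+O(n^{-r-1})$.

(b) The product $L_nL_j$ is orthogonal to all polynomials of degree below $|n-j|$. Approximating $b$ uniformly by such polynomials gives $|(bL_j,L_n)|\le C(1+|n-j|)^{-r-3}$. Since $1+n\le(1+j)(1+|n-j|)$, we obtain

$$|(bf,L_n)|\le C[f]_r(1+n)^{-r}\sum_{j:\,\hat f_j\ne0}(1+|n-j|)^{-3}.$$

This proves the first bound. The second follows from the identity

$$\hat f_n=\beta_n(f',L_{n-1})-\beta_{n+1}(f',L_{n+1}),\qquad n\ge1,$$

which is a consequence of (5).

(c) The estimate in (b) gives $|(bq,L_n)|\le C[q]_rk^{-r}(1+n-k)^{-2}$ for $n\ge k$. Insert this into the last identity and sum over $n>k$. ∎

**Theorem 16.** *Let Assumption 2 hold, and fix a partition that has no node in $X$. For all sufficiently large $k$, every solution of $(P_{\rm vd})$ satisfies*

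$$\|\bar u-\bar u_h\|_{L^1}\le Ck^{-5}.$$

*If $\bar u$ is not constant, then also $\|\bar u-\bar u_h\|_{L^1}\ge ck^{-5}$ with some $c>0$.*

*Proof.* We transform each cell to $(-1,1)$, and let $[\cdot]_r$ denote the maximum over all cells.

*Step 1: the lifts.* By (8) and Lemma 15, the quantities $[\bar u]_1$, $[Y]_1$ and $[W]_1$ are bounded. The projection $P$ does not increase $[\cdot]_r$. The functions $aY'$ and $aW'$ are cellwise polynomials of degree $k+1$, with

$$(aY')'=P(d\,PY-\bar u),\qquad(aW')'=P(d\,PW-PY+y_d).$$

Lemma 15(b), applied to the first equation, gives $[aY']_2+[Y]_3\le C$. Two rounds of the same argument for the second equation give $[aW']_4+[W]_5\le C$. By Lemma 15(c), on every cell,

$$\sum_{n>k}|\hat Y_n|\le Ck^{-3},\qquad\sum_{n>k}|\hat W_n|\le Ck^{-5}.\tag{15}$$

*Step 2: the values $e(\hat x_i)$.* Use (10) with the Dirac measure at $\hat x_i$. Then $[g]_2+[s]_4\le C$, and the Legendre polynomials are bounded at $\hat x_i$ by Laplace's formula. By Step 1, the second and third terms in (10) are $O(k^{-5})$, and $e_0=O(k^{-6})$.

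In the first term only the cell $I\ni\hat x_i$ matters, because $s$ is smooth on the other cells. Let $\lambda:=h_I/2$, and let $\cos\vartheta_j$ be the reference coordinates of the points $\hat x_j\in I$. Put $\nu_j:=(2/(\pi\sin\vartheta_j))^{1/2}$ and $\omega_{nj}:=\omega_n(\vartheta_j)$. Then $(Q\bar u,s)_{L^2(I)}=\lambda\sum_{n>k}\hat{\bar u}_n\hat s_n$, where by Lemma 15(a)

$$\hat{\bar u}_n=\sum_{\hat x_j\in I}c_j\nu_j\frac{\sin\vartheta_j}n\sin\omega_{nj}+O(n^{-2}),\qquad\hat s_n=\frac{\lambda^3\nu_i}{a(\hat x_i)^2}\frac{\sin^4\vartheta_i}{n^4}\cos\omega_{ni}+O(n^{-5}).$$

The sequence

$$2\sin\omega_{nj}\cos\omega_{ni}=\sin(\omega_{nj}+\omega_{ni})+\sin(\omega_{nj}-\omega_{ni})$$

has bounded partial sums in $n$. This holds for $j=i$ too, because the last term then vanishes. Summation by parts gives $(Q\bar u,s)=O(k^{-5})$. Hence $|e(\hat x_i)|\le Ck^{-5}$.

*Step 3: the integrals $(e,H_{\hat x_i})$.* Use (10) with $\mu=H_{\hat x_i}$. Now $[\mu]_1+[g]_3+[s]_5\le C$, so all terms except the first are $O(k^{-6})$. For $i=0$ the function $s$ is smooth, and the first term is $O(k^{-6})$ as well. For $i\ge1$, Lemma 15(a) gives on $I$

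$$\hat s_n=\frac{\lambda^4\nu_i}{a(\hat x_i)^2}\frac{\sin^5\vartheta_i}{n^5}\sin\omega_{ni}+O(n^{-6}).$$

The sequences $\sin\omega_{nj}\sin\omega_{ni}$ for $j\ne i$, and $\sin^2\omega_{ni}-\frac12$, have bounded partial sums. Therefore

$$(e,H_{\hat x_i})=\frac{c_i(\lambda\sin\vartheta_i)^5}{5\pi\,a(\hat x_i)^2}\,k^{-5}+O(k^{-6}).\tag{16}$$

*Step 4: conclusion.* By (8) and Step 1, the bracket in (9) is $O(k^{-1/2})$ in $L^2$. Markov's inequality gives $|L_n'|\le Cn^{5/2}$, so $\|QW\|_{1,I}\le Ck^{-3/2}$. Thus $\|e\|_{1,I}\le Ck^{-1/2}$ on every cell.

Since $X$ has positive distance from the nodes, Steps 2 and 3 show that (3) holds with $\varepsilon=Ck^{-5}$ and $\theta=Ck^{-1/2}$. Theorem 5 and (8) give the upper bound. If $c_i\ne0$ for some $i\ge1$, then (16) and Lemma 8 give the lower bound. ∎

## 4 Removal of the barrier

Both lower bounds have the same origin. Let

$$\Delta(x):=\|SH_x\|_{L^2}^2-\|S_hH_x\|_{L^2}^2.$$

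We have $e=(S^2-S_h^2)\bar u-(S-S_h)y_d$. So the $i$-th jump contributes $c_i\Delta(\hat x_i)$ to $(e,H_{\hat x_i})$, and it contributes $-\frac12c_i\Delta'(\hat x_i)$ to $e(\hat x_i)$. These contributions contain the leading terms found in (16) and in Theorem 13. In other words, the scheme assigns a slightly wrong cost to a single jump, and the defect depends on where the jump lies in its cell.

**Remark 17.** One remedy is to adapt the mesh. Suppose that $c_1,\dots,c_m\ne0$, that $h$ is small, and that a discrete solution with finitely many jumps and error $\eta$ has been computed. Add its jump points to the partition. By Lemma 8 the new partition has $\delta\le C\eta$. By Theorem 10 the new error is at most $C(h^{k+1}+h^3\eta)$. Each such step gains three orders, until the order $k+1$ is reached.

We now show that any order can also be reached by one convex problem on the given mesh.

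### 4.1 The corrected cost functional

Fix $l\ge2$ and $k\ge l+2$. For $\xi\in[0,1]$, let $w_\xi$ solve the initial value problem $Aw_\xi=1$, $w_\xi(\xi)=w_\xi'(\xi)=0$. Let $\sum_{n=2}^lb_n(\xi)(x-\xi)^n$ be its Taylor polynomial of degree $l$. The $b_n$ are explicit expressions in $a$, $d$ and their derivatives, for example $b_2=-1/(2a)$. Define

$$v_\xi(x):=\sum_{n=2}^lb_n(\xi)(x-\xi)_+^n,\qquad\varphi(\xi):=\|Q_lv_\xi\|_{L^2}.$$

The function $Q_lv_\xi$ vanishes outside the cell containing $\xi$, and it vanishes identically if $\xi$ is a node. So $\varphi$ is computed cell by cell, and it depends neither on $y_d$ nor on $\alpha$. The corrected problem is

$$\min_{u\in BV(\Omega)}J_h^c(u):=\tfrac12\|P_lS_hu-y_d\|_{L^2}^2+\alpha\|u'\|_{\mathcal M}+R(u),\qquad R(u):=\frac12\sum_I\Big(\int_I\varphi\,d|u'|\Big)^2.\tag{$P^c_{\rm vd}$}$$

The term $R$ is convex and lower semicontinuous under weak-* convergence of $u'$. Moreover $(P_lS_h1,1)=(S_h1,1)>0$. Hence solutions exist as in Theorem 7.

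**Theorem 18.** *Let Assumption 2 hold, let $l\ge2$ and let $k\ge2l$. For all partitions with sufficiently small $h$, every solution $\bar u_h^c$ of $(P^c_{\rm vd})$ satisfies*

$$\|\bar u-\bar u_h^c\|_{L^1}\le Ch^{l+3}.$$

*Proof.* We apply Theorem 5 with $T=P_lS_h$. By (8) and the bound $\|Q_lSf\|_{L^2}\le Ch\|f\|_{L^1}$, we may take $\theta=Ch^{1/2}$.

We first construct $r$. The map $\xi\mapsto Q_lv_\xi\in L^2$ is continuously differentiable and vanishes at $\xi=0,1$. Put

$$Ku:=\int_\Omega Q_lv_\xi\,du'(\xi)=-\int_\Omega u(\xi)\,Q_l\partial_\xi v_\xi\,d\xi.$$

The triangle inequality in $L^2(I)$, applied on each cell, gives

$$R(u)\ge\tfrac12\|Ku\|_{L^2}^2,\tag{17}$$

with equality for step functions that have at most one jump in each cell. For small $h$ this includes $\bar u$. Hence

$$R(u)-R(\bar u)\ge(K\bar u,K(u-\bar u))=(r,u-\bar u),\qquad r(\xi):=-(K\bar u,Q_l\partial_\xi v_\xi).$$

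Let $y_h=S_h\bar u$ with lift $Y$, and put $f:=P_l(y_h-y_d)$. The function $e$ of Theorem 5 is then

$$e=\big[SQ_l(\bar y-y_d)-r\big]+SP_l(\bar y-y_h)+(S-S_h)f=:e_1+e_2+e_3.$$

*The term $e_1$.* The function $SH_\xi-H_\xi w_\xi$ solves the homogeneous equation with boundary values $0$ and $-w_\xi(1)$, so it is smooth in $(x,\xi)$. By Taylor's formula,

$$(SH_\xi-v_\xi)(x)=(x-\xi)_+^{l+1}\psi_1(x,\xi)+\psi_2(x,\xi)$$

with smooth $\psi_1,\psi_2$. Thus $SH_\xi-v_\xi$ is bounded in $W^{l+1,\infty}$. Its derivative with respect to $\xi$, which is $-(g_\xi+\partial_\xi v_\xi)$, is bounded in $W^{l,\infty}$. Now

$$e_1(\xi)=\Big(Q_l\Big(\bar y-y_d-\sum_{i=1}^mc_iv_{\hat x_i}\Big),\,Q_lg_\xi\Big)+\big(K\bar u,\,Q_l(g_\xi+\partial_\xi v_\xi)\big).$$

In the first product, the factors are $O(h^{l+1})$ in $L^\infty$ and $O(h^2)$ in $L^1$. In the second, they are $O(h^3)$ in $L^1$ and $O(h^l)$ in $L^\infty$. Hence $\|e_1\|_{L^\infty}\le Ch^{l+3}$.

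*The term $e_2$.* Let $\zeta:=SP_lg_\xi$. Using (7) and $(QY,P_lg_\xi)=0$, we get

$$e_2(\xi)=(\bar y-y_h,P_lg_\xi)=(Q(\bar u-dy_h),Q\zeta)-(QY,Q(d\zeta)).$$

By (12) and (13), the first factors are $O(h)$ in $L^1$. Since $g_\xi$ is Lipschitz and $P_lg_\xi$ has degree $l$, inverse estimates give $\|P_lg_\xi\|_{n,I}\le Ch_I^{1-l}$ for all $n$. By (11), the second factors are $O(h^{k+2-l})$ in $L^\infty$. Hence $\|e_2\|_{L^\infty}\le Ch^{k+3-l}$.

*The term $e_3$.* We have $f=P_l(Y-y_d)$, and $Y$ is bounded in $W^{2,\infty}$. So $\|f\|_{n,I}\le Ch_I^{2-l}$ for all $n$. By (11), the same bound holds for the lift $Y_f$ and for $S_hf=PY_f$. Since $Qf=0$, (7) gives

$$\|e_3\|_{L^\infty}\le C\big(\|Q(dS_hf)\|_{L^\infty}+\|QY_f\|_{L^\infty}\big)\le Ch^{k+3-l}.$$

For $k\ge2l$ we conclude $\|e\|_{L^\infty}\le Ch^{l+3}$, and Theorem 5 gives the claim. ∎

### 4.2 Examples

As a first example we take $l=2$ and $k=4$, with general smooth coefficients. For $\xi\in I=(x_{j-1},x_j)$, the quantity $\|Q_2(\cdot-\xi)_+^2\|_{L^2}^2$ is a polynomial in $\xi$ of degree at most 10. It vanishes to fifth order at both endpoints, and it equals $(x_j-\xi)^5/5$ to leading order at $x_j$. It therefore equals $\frac15\big((\xi-x_{j-1})(x_j-\xi)/h_I\big)^5$. The correction becomes

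$$R(u)=\frac1{40}\sum_{j=1}^N\frac1{(x_j-x_{j-1})^5}\left(\int_{x_{j-1}}^{x_j}\frac{\big((x-x_{j-1})(x_j-x)\big)^{5/2}}{a(x)}\,d|u'|(x)\right)^2.$$

By Theorem 18, this term restores the full order $k+1=5$.

As a second example let $a=1$ and $d=0$. Let $y_d$ be a polynomial of degree at most $l$, and let $k\ge l+2$. By (6), $S_h=PSP$. Since $S$ maps $\mathbb P_l$ into $\mathbb P_k$, we have $P_lS_h=P_lS$. Moreover, $SH_\xi-v_\xi$ is affine and $S1$ is quadratic, so $Ku=Q_lSu$. Therefore (17) gives

$$J_h^c(u)-J(u)=R(u)-\tfrac12\|Ku\|_{L^2}^2\ge0.$$

Suppose that $\bar u$ is a step function with at most one jump in each cell. Then, for every $u\ne\bar u$,

$$J_h^c(u)\ge J(u)>J(\bar u)=J_h^c(\bar u).$$

So the corrected scheme returns the exact optimal control. This argument needs neither Assumption 2 nor a small mesh width.

Remark 3 provides a polynomial $y_d$ whose optimal control has a single jump at an irrational point. For these data and $l\ge\max\{2,\deg y_d\}$, the corrected scheme is exact on every partition. By Corollary 14, the uncorrected scheme has exactly the order 4 on uniform meshes, however large the fixed degree $k\ge4$ is.

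In comparison with the orders $h$ of [8] and $h^2$ of [7], our rates need smoother data but no stronger structural assumption. We have not addressed the sharpness of Theorem 10 for $k\le3$. We also do not know whether, for variable coefficients and $k>4$, some convex correction attains the full order $k+1$.

## References

[1] I. Babuška, H. Hakula, Pointwise error estimate of the Legendre expansion: the known and unknown features, *Comput. Methods Appl. Mech. Engrg.* 345 (2019).

[2] C. K. Birdsall, A. B. Langdon, *Plasma Physics via Computer Simulation*, McGraw-Hill, 1985.

[3] E. J. Candès, C. Fernandez-Granda, Super-resolution from noisy data, *J. Fourier Anal. Appl.* 19 (2013).

[4] E. Casas, F. Kruse, K. Kunisch, Optimal control of semilinear parabolic equations by BV-functions, *SIAM J. Control Optim.* 55 (2017).

[5] V. Duval, G. Peyré, Sparse spikes deconvolution on thin grids, arXiv:1503.08577.

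[6] S. Engel, P. Trautmann, B. Vexler, Optimal finite element error estimates for an optimal control problem governed by the wave equation with controls of bounded variation, arXiv:1907.11197.

[7] D. Hafemeyer, F. Mannel, I. Neitzel, B. Vexler, Finite element error estimates for one-dimensional elliptic optimal control by BV functions, *Math. Control Relat. Fields* 10 (2020); arXiv:1902.05893.

[8] E. Herberg, M. Hinze, Variational discretization of one-dimensional elliptic optimal control problems with BV functions based on the mixed formulation, arXiv:2106.14795. Statement numbers refer to the arXiv version.

[9] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, *Comput. Optim. Appl.* 30 (2005).

[10] M. Kowalski, Sparse regression using mixed norms, *Appl. Comput. Harmon. Anal.* 27 (2009).

[11] I. H. Sloan, Improvement by iteration for compact operator equations, *Math. Comp.* 30 (1976).

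[12] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.

[13] P. Trautmann, D. Walter, A fast Primal-Dual-Active-Jump method for minimization in $BV((0,T);\mathbb R^d)$, arXiv:2106.00633.

[14] S. Xiang, D. Kong, G. Liu, L.-L. Wang, Pointwise error estimates and local superconvergence of Jacobi expansions, *Math. Comp.* 92 (2023).
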